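# Large markets, correlation, and sunspots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the market-maker game of Hart and Mas-Colell (2015), correlated equilibria and sunspot equilibria differ. We ask whether the difference survives replication of the economy. We work in a region where utilities are smooth, demands are nondegenerate, and there is a regular Walrasian equilibrium. If the types differ, in a precise sense, in their attitudes to price risk, then every sunspot equilibrium with compact support in the region is a limit of exact correlated equilibria of the replicas. If, in addition, the market-maker's payoff leads him to clear expected orders, then the two concepts have the same limit set. The heterogeneity condition holds in every logarithmic Cobb–Douglas economy with positive endowments and some trade. Under quasilinear utilities it fails, and so does the equivalence. When risk aversion of order $\varepsilon$ is added to a quasilinear economy, and some risk-averse type trades, non-Walrasian correlated equilibria appear once the number of traders is of order $1/\varepsilon^2$. On compact sets, and for a market-maker who clears expected orders, they do not appear earlier.

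*JEL classification:* C7, D5

*Keywords:* Exchange economies; Replica economies; Correlated equilibrium; Sunspot equilibrium; Risk aversion

## 1. Introduction

In this paper we take the trading game of Hart and Mas-Colell (2015), henceforth HM, and let the number of traders grow. In that game the traders place their orders without seeing the price. One agent, the market-maker, sets the price and takes the other side of the net order. HM show by examples that the correlated equilibria (Aumann, 1974) of the game need not be sunspot equilibria (Cass and Shell, 1983) of the economy, nor the reverse, and they trace this to the special role of the market-maker. They also prove that with quasilinear utilities both concepts have Walrasian expected outcomes.

Since the market-maker is a single agent, it is natural to ask what happens when he becomes negligible. Do the correlated equilibria shrink to the Walrasian equilibria, as the core does (Debreu and Scarf, 1963), or do they expand to the sunspot equilibria?

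Section 2 presents the model, our smoothness and nondegeneracy assumptions, and a condition (H) that says that the types do not all evaluate price risk in the same way. Section 3 describes the game. It includes a ten-agent economy, without income effects and with a unique Walrasian equilibrium, in which correlation alone makes the price fluctuate.

Section 4 contains the main result. Under these assumptions the correlated equilibria expand: every sunspot equilibrium with compact support in the region where the assumptions hold is a limit of exact correlated equilibria of the replicas. In these equilibria the market-maker receives his demand in every state, so they are also exact sunspot equilibria. When his payoff is "unbiased" (as the payoff of HM is when his own utility is quasilinear), correlated equilibria and sunspot equilibria have the same limit set.

In Section 5 we show that (H) is a mild condition. It holds for logarithmic Cobb–Douglas utilities with positive endowments as soon as there is trade. It holds for general $C^3$ utilities as soon as two risk-averse types trade in linearly independent directions. For quasilinear utilities, however, both (H) and the equivalence fail. Thus the case in which HM find that the two concepts agree in expectation is one in which their distributions stay apart, however large the market.

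Section 6 measures the robustness of the quasilinear case. With constant absolute risk aversion of order $\varepsilon$ and an unbiased market-maker, the critical number of traders is of order $1/\varepsilon^2$.

## 2. The economic model

There are $n$ *types* of agents and $m=k+1$ goods, the last being the *numeraire*. As in HM, type $i$ has a concave utility function $u^i:\mathbb R^m\to\mathbb R$ over net trades, which is strictly monotonic and has marginal rates of substitution in $[1/K,K]$. Let $Q\subset\mathbb R^k_{++}$ be the set of vectors $q$ such that all price ratios of $(q,1)$ lie in $[1/K,K]$.

An agent who orders $y\in\mathbb R^k$ when the price is $q$ pays $q\cdot y$ units of numeraire, and obtains
$$U^i(y,q):=u^i(y,-q\cdot y).$$
This function is concave in $y$, and its maximizers are the *demands* at $q$. A *Walrasian equilibrium* consists of a price $q^*$ and demands $y^{i*}$ at $q^*$ with $\sum_i y^{i*}=0$. Type $i$ is *quasilinear* if $u^i(y,x_m)=v^i(y)+x_m$.

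Fix a *region*, consisting of open subsets $\Pi\subset Q$ and $Y^1,\dots,Y^n$ of $\mathbb R^k$. It need not be small. Put $\psi^i:=\nabla_yU^i$. We assume the following for every $i$ and every $(y,q)\in Y^i\times\Pi$.

**(A1)** The function $u^i$ is $C^2$ around $(y,-q\cdot y)$, and $\partial_y\psi^i(y,q)$ is negative definite. Type $n$ has a demand $D(q)\in Y^n$.

**(A2)** If $d\ne0$ and $d\cdot\psi^i(y,q)=0$, then the gradient of $d\cdot\psi^i$ with respect to $q$ is nonzero at $(y,q)$.

A demand that lies in the region is then unique, and is locally a $C^1$ function of the price with nonsingular Jacobian. In particular, $D$ is locally invertible. With two goods, (A2) says just that demand curves never have zero slope in the region.

**(A3)** The region contains a Walrasian equilibrium $(y^{1*},\dots,y^{n*},q^*)$ that is *regular*: the demand Jacobians $J_i$ at $q^*$ have a nonsingular sum.

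Write $G_i:=-\partial_y\psi^i(y^{i*},q^*)$ and $C_i:=\partial_q\psi^i(y^{i*},q^*)$, so that $J_i=G_i^{-1}C_i$. Throughout, $\Delta:=q-q^*$. Define
$$\gamma^i(q):=C_i^{-1}\psi^i(y^{i*},q)=\Delta+o(|\Delta|).$$
This is the price change as type $i$ perceives it. If the price is $q$ with a small probability $\eta$, and $q^*$ otherwise, then to first order his demand moves as it would under a sure price change of $\eta\gamma^i(q)$. For a quasilinear type, $\gamma^i(q)=\Delta$. Our heterogeneity condition is:

**(H)** There is no $d\neq0$ such that $d\cdot\gamma^1=\dots=d\cdot\gamma^n$ on $\Pi$.

With two goods, (H) requires only that the functions $\gamma^i$ not all be equal.

## 3. The game and its equilibria

For $r\ge2$, the replica economy $\mathcal E_r$ has $r$ agents of each type. One agent of type $n$, labeled $0$, is the *market-maker*. The others are the *traders*. There are $r_i$ traders of type $i$, where $r_i=r$ for $i<n$ and $r_n=r-1$.

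In the game $\mathcal G_r$ of HM, each trader $j$ chooses an order $y^j\in\mathbb R^k$, and the market-maker simultaneously chooses $q\in Q$. A trader $j$ of type $i$ gets $U^i(y^j,q)$. The market-maker receives $y^0:=-\sum_{j\ne0}y^j$, and his payoff is
$$g^0(y^0,q)=U^n(y^0,q)-\sup_yU^n(y,q).\tag{1}$$
HM point out that (1) may be replaced by any function that is $0$ when $y^0$ is a demand of type $n$ at $q$, and is negative otherwise. We call such a payoff *admissible*.

An admissible payoff is *unbiased* if $\mathbb E[\mathbf y^0]=D(q)$ whenever $q\in\Pi$ is a best reply to a bounded random vector $\mathbf y^0$. If type $n$ is quasilinear then (1) is unbiased, by the first-order condition and the envelope theorem. For any utility of type $n$, minus the squared distance from $y^0$ to the set of demands at $q$ is unbiased, because $D$ has a nonsingular Jacobian.

Consider random orders $\mathbf y^j$ and a random price $\mathbf q$. Agent $j$, of type $i$, is *obedient* if $\mathbf y^j$ almost surely maximizes $\mathbb E[U^i(\cdot,\mathbf q)\mid\mathbf y^j]$. As usual, nothing is lost by taking an agent's signal to be his action. Suppose that all traders are obedient. We then have:

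- a *correlated equilibrium* of $\mathcal G_r$ if $\mathbf q$ maximizes $\mathbb E[g^0(\mathbf y^0,\cdot)\mid\mathbf q]$;
- a *sunspot equilibrium* of $\mathcal E_r$, in the sense of HM (Section 4.2), if agent $0$ is obedient too;
- a *joint equilibrium* if $\mathbf y^0$ is almost surely the demand of type $n$ at $\mathbf q$.

A joint equilibrium is a sunspot equilibrium in which agent $0$ may observe the price. It is also a correlated equilibrium for every admissible payoff, since the market-maker gets his maximal payoff in every state.

An equilibrium is *in the region* if the price takes values in a compact subset of $\Pi$, and the orders of type-$i$ traders take values in a compact subset of $Y^i$. For a sunspot equilibrium we require the same of agent $0$. By concavity, obedience is then equivalent to
$$\mathbb E[\psi^i(\mathbf y^j,\mathbf q)\mid\mathbf y^j]=0.\tag{2}$$

**Example 1.** *A non-Walrasian joint equilibrium without income effects.*

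Take two goods, two types, and $r=5$. The buyers have $u^1=-2^{-(v^1(y)+x_2)}$. The sellers, who include the market-maker, have $u^2=v^2(y)+x_2$. Let $v^1,v^2$ be any smooth functions with negative second derivatives, and slopes in $[1/K,K]$, such that
$$(v^1)'=\tfrac{29}{13},\ \tfrac{13}{6}\ \text{ at } y=2,\ 3;\qquad (v^2)'=1,\ \tfrac32,\ 2,\ 3\ \text{ at } y=-1,\,-2,\,-3,\,-4.$$
The Walrasian equilibrium is unique, and its price lies strictly between $2$ and $13/6$. Consider the following three states.

| Probability | Price | Buyers ordering $3$ (of five) | Sellers ordering $-3$ (of four) | $y^0$ |
|---|---|---|---|---|
| $2/35$ | $1$ | 0 | 1 | $-1$ |
| $32/35$ | $2$ | 5 | 4 | $-3$ |
| $1/35$ | $3$ | 4 | 2 | $-4$ |

The other buyers order $2$, the other sellers order $-2$, and orders are assigned uniformly at random within each type.

The market-maker gets his demand in every state. A seller who orders $-2$ expects the price $3/2$, and one who orders $-3$ expects the price $2$. For a buyer, (2) says that $(v^1)'(y)$ is the mean price after his posterior is reweighted by $2^{qy}$. At $y=2$ the weights of the prices $1$ and $3$ are in the ratio $40:64$, which gives $29/13$. At $y=3$ the weights of the prices $2$ and $3$ are in the ratio $5:1$, which gives $13/6$. All traders are therefore obedient.

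Each agent has a downward-sloping demand curve, and yet the net order of the traders increases with the price. $\square$

## 4. Correlated equilibria and sunspot equilibria in large economies

The *distribution* of an equilibrium is $\mu=(\mu^1,\dots,\mu^n)$, where $\mu^i$ is the law of $(\mathbf y^j,\mathbf q)$ for a trader $j$ drawn uniformly from type $i$. A sequence of equilibria in the region, with $r\to\infty$, is *confined* if the compact sets can be chosen independently of $r$. Let $\mathrm{JE}_\infty$, $\mathrm{CE}_\infty$, and $\mathrm{SE}_\infty$ be the sets of weak limits of the distributions of confined sequences of joint, correlated, and sunspot equilibria, respectively.

Let $\mathcal S$ be the set of all $\mu$ such that each $\mu^i$ is a probability measure with compact support in $Y^i\times\Pi$, all the $\mu^i$ have the same price marginal, and
$$\mathbb E_{\mu^i}[\psi^i(y,q)\mid y]=0\ \text{ for all } i,\qquad\sum_i\mathbb E_{\mu^i}[y\mid q]=0.\tag{3}$$
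These are the sunspot equilibria of the economy with a continuum of agents of each type. Every sunspot equilibrium in the region, of the original economy or of any replica, gives a point of $\mathcal S$ when one averages over all the agents of each type.

**Theorem 2.** *Assume (A1)–(A3) and (H). Then, for every admissible payoff of the market-maker,*
$$\mathrm{JE}_\infty=\mathrm{SE}_\infty=\mathcal S\subset\mathrm{CE}_\infty,$$
*and the inclusion is an equality if the payoff is unbiased. Moreover, each $\mu\in\mathcal S$ is the limit of a confined sequence of finitely supported joint equilibria, defined for all large $r$.*

**Corollary 3.** *Assume (A1)–(A3) and (H). For all large $r$, the game $\mathcal G_r$ has a joint equilibrium whose expected outcome is not Walrasian and whose price variance is bounded away from zero, uniformly in $r$.*

Here is a heuristic explanation, for two goods. Giving the agents of type $i$ a little information makes their average order depend on the price. Up to scale and an additive constant, it can be any function that covaries negatively with $\gamma^i$. Each type is thus restricted to a half-space of functions. When the half-spaces coincide, the net order is restricted in the same way and cannot match the market-maker's increasing supply. But two different half-spaces add up to the whole space.

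**Remarks.** *(a)* Forges and Peck (1995) prove an equivalence between correlated and sunspot equilibria for an overlapping-generations economy and a different market game; see also Peck and Shell (1991). In the model of Maskin and Tirole (1987), imperfectly correlated extrinsic signals matter only in the presence of a Giffen good. None is needed here. Benhabib et al. (2015) obtain fluctuations from signals that mix sentiment with idiosyncratic fundamentals, whereas our fundamentals are certain.

*(b)* Koessler et al. (2023) show that correlated equilibria of nonatomic games are limits of *approximate* correlated equilibria of large finite games, and we use their device of assigning rounded frequencies at random. The difficulty in Theorem 2 is to obtain exact equilibria. Proposition 10 shows that this can be impossible without (H). Our separation arguments follow the duality approach of Hart and Schmeidler (1989) and Nau and McCardle (1990).

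*(c)* Under (1), a market-maker who is not quasilinear weights net orders by his marginal utility. For him we assert only $\mathcal S\subset\mathrm{CE}_\infty$, and not the reverse inclusion.

### 4.1. States and residuals

A *menu* $S$ consists of finite sets $S^i\subset Y^i$. A *state* on $S$ is a pair $(q,f)$, where $q\in\Pi$ and each $f^i$ is a probability distribution on $S^i$. The state is *balanced* if $\sum_{i,y}f^i(y)\,y=0$. It is an *$r$-state* if all the numbers $r_if^i(y)$ are integers and
$$D(q)+\sum_{i,y}r_if^i(y)\,y=0.\tag{4}$$
The *residual* of a state is the array
$$R(q,f):=\big(f^i(y)\,\psi^i(y,q)\big)_{i,\;y\in S^i}.$$
We give residuals the norm $\|R\|_1=\sum_{i,y}|R^i(y)|$. Dual arrays $\phi$ have the norm $\|\phi\|_\infty=\max_{i,y}|\phi^i(y)|$, and $\langle\phi,R\rangle=\sum_{i,y}\phi^i(y)\cdot R^i(y)$.

A lottery over states induces a distribution $\mu$: draw a state $(q,f)$, and then draw $y$ from $f^i$.

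**Lemma 4.** *A finite lottery over $r$-states with zero expected residual induces the distribution of a joint equilibrium.*

**Proof.** Draw a state. Assign the order $y$ to $r_if^i(y)$ traders of type $i$, choosing the assignment uniformly at random. By (4), $\mathbf y^0=D(\mathbf q)$. For a trader $j$ of type $i$, the vector $\mathbb E[\mathbf 1_{\mathbf y^j=y}\,\psi^i(y,\mathbf q)]$ is the $(i,y)$ entry of the expected residual. Hence (2) holds. $\square$

### 4.2. Correcting residuals

We now show that, under (A1)–(A3) and (H), a small residual can be cancelled by states of small total probability. We start from an element of $\mathcal S$ in which nobody has any information.

**Lemma 5.** *There are $\bar y^i\in Y^i$ with $\sum_i\bar y^i=0$, and a probability $\pi$ with finite support $\Pi_0\subset\Pi$, with the following properties. Here $\bar\psi^i:=\psi^i(\bar y^i,\cdot)$ and $\bar G_i:=-\mathbb E_\pi[\partial_y\psi^i(\bar y^i,\cdot)]$.*

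*(i) $\mathbb E_\pi[\bar\psi^i]=0$ for all $i$.*

*(ii) If $d^1\cdot\bar\psi^1=\dots=d^n\cdot\bar\psi^n$ on $\Pi_0$, then $d^1=\dots=d^n=0$.*

*(iii) If $d\cdot\sum_i\bar G_i^{-1}\bar\psi^i=0$ on $\Pi_0$, then $d=0$.*

*Moreover, we may take $\bar y\ne y^*$, with the mean of $\pi$ arbitrarily close to $q^*$.*

**Proof.** We first check (ii) and (iii) with $y^{i*},G_i,\Pi$ in place of $\bar y^i,\bar G_i,\Pi_0$. In (ii), differentiating at $q^*$ shows that $C_i^\top d^i$ is the same vector $d$ for all $i$. Then $d^i\cdot\psi^i(y^{i*},\cdot)=d\cdot\gamma^i$, so $d=0$ by (H), and all the $d^i$ vanish. In (iii), differentiating at $q^*$ gives $(\sum_iJ_i)^\top d=0$, so $d=0$ by (A3).

Both statements concern linear equations in finitely many unknowns, so they remain true on some finite set $\Pi'\subset\Pi$. By (H) we may include in $\Pi'$ a price at which the $\gamma^i$ are not all equal. Choose a probability $\nu$ with support $\Pi'$ such that the vectors $\mathbb E_\nu[\gamma^i]$ are not all equal.

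Consider the following equations in $(y^1,\dots,y^n,q)$:
$$(1-\eta)\,\psi^i(y^i,q)+\eta\,\mathbb E_\nu[\psi^i(y^i,\cdot)]=0\ \text{ for all } i,\qquad\sum_iy^i=0.$$
At $\eta=0$ they are solved by $(y^*,q^*)$, with a nonsingular Jacobian by (A3). The implicit function theorem gives a $C^1$ curve of solutions $(y(\eta),q(\eta))$. For small $\eta>0$, take $\bar y=y(\eta)$ and $\pi=(1-\eta)\delta_{q(\eta)}+\eta\nu$. Then (i) holds. So do (ii) and (iii), since $\Pi_0\supset\Pi'$ and injectivity of a linear map is an open condition.

Finally, the derivatives at $\eta=0$ satisfy $\dot y^i=J_i(\dot q+\mathbb E_\nu[\gamma^i])$. They cannot all vanish, and so $\bar y\ne y^*$ for small $\eta>0$. $\square$

Let $Z\subset\mathbb R^k$ consist of $0$, the $k$ unit coordinate vectors, and their negatives.

**Lemma 6.** *There is $h>0$ such that the menu $S_0^i:=\bar y^i+hZ$ has the following property. For every $\phi\ne0$, some balanced state on $S_0$ with price in $\Pi_0$ satisfies $\langle\phi,R\rangle>0$.*

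**Proof.** Otherwise, along a sequence $h\to0$, there are $\phi\ne0$ with $\langle\phi,R\rangle\le0$ for all such states. Write
$$\phi^i(\bar y^i+hz)=\alpha^i+h\beta^i_z,\qquad\beta^i_0=0.$$
Scale $\phi$ so that $(\alpha,\beta)$ is a unit vector, and pass to a subsequence along which this vector converges.

The states in which every type $i$ orders $\bar y^i$ give $\sum_i\alpha^i\cdot\bar\psi^i\le0$ on $\Pi_0$. By Lemma 5(i) this function has $\pi$-mean zero. Thus, for every $h$ in the sequence and also in the limit,
$$\sum_i\alpha^i\cdot\bar\psi^i=0\quad\text{on }\Pi_0.\tag{5}$$

Next, move type $i$ to $\bar y^i+hz$ and another type $l$ to $\bar y^l-hz$. The state remains balanced. Subtract (5) from the resulting inequality, divide by $h$, and pass to the limit. For the limiting $(\alpha,\beta)$ and all $q\in\Pi_0$ we get
$$\beta^i_z\cdot\bar\psi^i(q)+\beta^l_{-z}\cdot\bar\psi^l(q)+\alpha^i\cdot\partial_y\psi^i(\bar y^i,q)z-\alpha^l\cdot\partial_y\psi^l(\bar y^l,q)z\le0.\tag{6}$$

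Taking $\pi$-means yields $(\bar G_l\alpha^l-\bar G_i\alpha^i)\cdot z\le0$ for all $z\in Z$. Hence $\bar G_i\alpha^i$ is the same vector $d$ for all $i$. The matrices $\bar G_i$ are symmetric, so (5) and Lemma 5(iii) give $d=0$. Therefore $\alpha=0$.

The left side of (6) now has mean zero, so it vanishes on $\Pi_0$. That is, $\beta^i_z\cdot\bar\psi^i=-\beta^l_{-z}\cdot\bar\psi^l$ for every $l\ne i$. Lemma 5(ii) gives $\beta^i_z=0$. Thus $(\alpha,\beta)=0$, a contradiction. $\square$

We next extend this to larger menus, with a constant that does not depend on their size. Let $O^i$ be the set of $y\in Y^i$ such that for every $d\ne0$ there is $q\in\Pi$ with $d\cdot\psi^i(y,q)>0$.

**Lemma 7.** *(i) The set $O^i$ is open. It contains every $y\in Y^i$ for which $\psi^i(y,\cdot)$ has mean zero under some compactly supported probability on $\Pi$.*

*(ii) Given compact sets $B^i\subset O^i$, there are a finite set $\Pi_1\subset\Pi$ and $\kappa>0$ with the following property. For every menu $S$ with $S_0^i\subset S^i\subset S_0^i\cup B^i$, and every $\phi$, some balanced state on $S$ with price in $\Pi_1$ satisfies $\langle\phi,R\rangle\ge\kappa\|\phi\|_\infty$.*

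**Proof.** Let $B^i\subset O^i$ be compact. By compactness of the product of $B^i$ with the unit sphere, there are a finite set $\Pi_1$ with $\Pi_0\subset\Pi_1\subset\Pi$, and $\kappa_1>0$, such that
$$\max_{q\in\Pi_1}d\cdot\psi^i(y,q)\ge\kappa_1|d|\quad\text{for all } i,\ y\in B^i,\ d\in\mathbb R^k.\tag{7}$$
Applying this to a single point, and using continuity, shows that $O^i$ is open.

Suppose that $\psi^i(y,\cdot)$ has mean zero, and that $d\cdot\psi^i(y,\cdot)\le0$ on $\Pi$ for some $d\ne0$. Then this function attains its maximum, zero, at a point of the open set $\Pi$. This contradicts (A2), and (i) follows.

For (ii), let $V$ be the maximum of $\langle\phi,R\rangle$ over the states in question. Let $\phi_0$ be the norm of the restriction of $\phi$ to $S_0$. By Lemma 6 and compactness, $V\ge\kappa_0\phi_0$ for a constant $\kappa_0>0$.

The convex hull of $S_0^i$ is a neighborhood of $\bar y^i$. Hence there is $\tau>0$ such that, for every $i$ and every $y\in B^i\setminus S^i_0$, some balanced $f$ has $f^i(y)=\tau$ and puts all its other mass on $S_0$. Let $M_0$ bound every $|\psi^l|$ on $S_0^l\times\Pi_1$. By (7),
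$$V\ge\tau\kappa_1|\phi^i(y)|-nM_0\phi_0\quad\text{for all } y\in S^i\setminus S^i_0.$$
Therefore $\|\phi\|_\infty\le V\max\{1/\kappa_0,\ (1+nM_0/\kappa_0)/(\tau\kappa_1)\}$. None of these constants depends on $S$. $\square$

### 4.3. From the continuum to the replicas

**Lemma 8.** *Given $q\in\Pi$ and $\delta>0$, every small enough $h'>0$ has the following property. Let $(q,f)$ be a balanced state on a menu $S$ that contains $S_0$ and has $\bar y^1+h'Z\subset S^1$. Then, for all large $r$, there is an $r$-state $(q',f')$ on $S$ with*
$$|q'-q|\le\delta\qquad\text{and}\qquad\sum_{i,y}|f'^i(y)-f^i(y)|\le\delta.$$

**Proof.** Since $D$ is locally invertible, for small $h'$ every vector within $h'\sqrt k$ of $D(q)$ equals $D(q')$ for some $q'\in\Pi$ with $|q'-q|\le\delta$.

By mixing $f$ with an arbitrarily small weight on $\bar y$, we may assume that $f^1(\bar y^1)>0$. Round each $r_if^i(y)$ up or down, keeping the total $r_i$ for each type. As $f$ is balanced, the resulting net order is bounded uniformly in $r$.

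Now move a bounded number of type-1 traders from $\bar y^1$ to other points of $\bar y^1+h'Z$, so as to bring the net order within $h'\sqrt k$ of $-D(q)$. For large $r$ there are enough such traders. Then (4) holds for a suitable $q'$. The rounding and the moves change the frequencies by $O(1/r)$. $\square$

**Proof of Theorem 2.** Clearly $\mathrm{JE}_\infty\subset\mathrm{SE}_\infty\cap\mathrm{CE}_\infty$.

Take a confined sequence of sunspot or correlated equilibria, with distributions $\mu_r\to\mu$. For all bounded continuous functions $\phi:\mathbb R^k\to\mathbb R^k$ and $\chi:\mathbb R^k\to\mathbb R$,
$$\int\phi(y)\cdot\psi^i(y,q)\,d\mu_r^i=0,\qquad\sum_i\frac{r_i}{r}\int\chi(q)\,y\,d\mu^i_r=-\frac1r\,\mathbb E[\chi(\mathbf q)\,\mathbf y^0].$$
For sunspot equilibria the last expectation is bounded in $r$, by confinement. For correlated equilibria with an unbiased payoff it equals $\mathbb E[\chi(\mathbf q)D(\mathbf q)]$, which is again bounded. In both cases we obtain (3) in the limit, so $\mu\in\mathcal S$.

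It remains to approximate a given $\mu\in\mathcal S$ by joint equilibria.

*Step 1: constants.* Let $B^0$ be the support of the price marginal. The set of $y\in Y^i$ for which $\psi^i(y,\cdot)$ has mean zero under some probability on $B^0$ is closed in $Y^i$, by weak compactness. It has full measure by (3), so it contains the support of the order marginal of $\mu^i$. By Lemma 7(i), there is a compact $B^i\subset O^i$ whose interior contains both this support and $\bar y^i$.

Take $\Pi_1$ and $\kappa$ from Lemma 7(ii). Let $\hat B\subset\Pi$ be a compact neighborhood of $B^0\cup\Pi_1$. Let $M>0$ be a bound, and $\operatorname{osc}(\cdot)$ a modulus of continuity, for every $\psi^i$ on $(S_0^i\cup B^i)\times\hat B$. For small $\delta>0$ put
$$\eta:=M\delta+2n\operatorname{osc}(2\delta),$$
and assume that $\eta\le\kappa/2$. All the orders and prices below lie in these fixed compact sets.

*Step 2: discretization.* Partition $B^0$ into finitely many Borel cells of diameter at most $\delta$, and replace $q$ by a representative $\hat q$ of its cell. Take a cubic grid whose cubes have diameter $\delta$. Replace $y$ by a random vertex $\hat y$ of its cube, with mean $y$ and with probabilities that depend only on $y$.

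For each cell of positive probability, let $f^i$ be the conditional law of $\hat y$ under $\mu^i$. By the second condition in (3), the state $(\hat q,f)$ is balanced. We obtain a finite lottery $\nu$ over balanced states.

By the first condition in (3), $\mathbb E_{\mu^i}[\mathbf 1_{\hat y=s}\,\psi^i(y,q)]=0$ for every vertex $s$. The $(i,s)$ entry of the expected residual of $\nu$ therefore equals
$$\mathbb E_{\mu^i}\big[\mathbf 1_{\hat y=s}\,\big(\psi^i(\hat y,\hat q)-\psi^i(y,q)\big)\big].$$
Hence the expected residual has norm at most $n\operatorname{osc}(2\delta)$.

*Step 3: rounding.* Choose $h'$ so small that $\bar y^1+h'Z\subset B^1$ and that Lemma 8 applies to every price used by $\nu$ and every price in $\Pi_1$. Let the menu $S$ consist of $S_0$, the vertices used by $\nu$, and, for type 1, the points of $\bar y^1+h'Z$.

The balanced $f$ on $S$ form a polytope. Consider the finite list consisting of the states used by $\nu$, together with the states $(q,f)$ in which $q\in\Pi_1$ and $f$ is a vertex of this polytope. For all large $r$, Lemma 8 replaces each state on the list by an $r$-state. This moves its residual by at most $M\delta+n\operatorname{osc}(\delta)$. In particular, $\nu$ becomes a lottery $\nu_r$ over $r$-states whose expected residual $R_r$ satisfies $\|R_r\|_1\le\eta$.

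*Step 4: correction.* By Lemma 7(ii) and linearity in $f$, for every $\phi$ one of the $r$-states just constructed satisfies
$$\langle\phi,R\rangle\ge(\kappa-\eta)\|\phi\|_\infty\ge\tfrac\kappa2\|\phi\|_\infty.$$
By separation, the convex hull of their residuals contains the ball of radius $\kappa/2$ about $0$. Thus some lottery $\nu_r'$ over them has expected residual $-(\kappa/2\eta)R_r$.

Mix $\nu_r$ and $\nu'_r$ with weights proportional to $1$ and $2\eta/\kappa$. The expected residual is zero, so Lemma 4 gives a joint equilibrium. Its distribution is obtained from $\mu$ by moving points by $O(\delta)$ and changing a mass of $O(\delta+\eta/\kappa)$. The constant $\kappa$ does not depend on $\delta$. Letting $\delta\to0$ slowly enough as $r\to\infty$ completes the proof. $\square$

**Proof of Corollary 3.** By (A3), there is a neighborhood of $q^*$ in which no other price is Walrasian, for any replica. Take $(\bar y,\pi)$ from Lemma 5, with $\bar y\ne y^*$ and with the mean of $\pi$ inside this neighborhood. The probability $\pi$ is not a point mass, for otherwise (i) would contradict (ii).

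Apply Theorem 2 to $\mu^i=\delta_{\bar y^i}\otimes\pi$. The price variance converges to that of $\pi$, and the expected orders converge to $\bar y\neq y^*$. The expected price eventually lies in the neighborhood, so the expected outcome is not Walrasian. $\square$

## 5. Economies with and without heterogeneity

Let $a_i:=-u^i_{mm}/u^i_m\ge0$ be the absolute risk aversion of type $i$ with respect to the numeraire, evaluated at his Walrasian bundle. We consider general utilities, and also two families:

- *No income effects:* $u^i=F^i(v^i(y)+x_m)$, where $F^i$ and $v^i$ are concave and $C^2$, and $(F^i)'>0$.
- *Cobb–Douglas:* $u^i=\sum_\ell\alpha^i_\ell\log(e^i_\ell+x_\ell)$, where $\alpha^i\gg0$, $e^i\ge0$, and $e^i_m>0$.

These forms are required only around the bundles that arise in the region. Elsewhere the utilities are extended concavely, as in HM (Section 3.2).

**Proposition 9.** *Assume (A1), and let the region contain a Walrasian equilibrium.*

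*(i) Suppose that (A2) and (A3) hold and that the $u^i$ are $C^3$ around the Walrasian bundles. If the vectors $a_iy^{i*}$ span a space of dimension at least two, then (H) holds.*

*(ii) Suppose that all types belong to the same one of the two families. Then (A2) and (A3) hold. If some $a_iy^{i*}\ne0$, then (H) holds.*

**Proof.** (i) Suppose that $d\cdot\gamma^i$ does not depend on $i$, for some $d\ne0$. Fix $i$, and put $d^i:=(C_i^\top)^{-1}d$ and $t:=y^{i*}\cdot\Delta$. Since $\psi^i=\nabla_yu^i-q\,u^i_m$, we can write
$$d\cdot\gamma^i(q)=d^i\cdot\psi^i(y^{i*},q)=A(t)-\lambda(t)\,d^i\cdot\Delta,$$
where $A$ is a $C^2$ function and $\lambda(t)=u^i_m(y^{i*},-q^*\cdot y^{i*}-t)$. Note that $\lambda'(0)=a_i\lambda(0)$.

The first-order terms give $d\cdot\Delta=A'(0)t-\lambda(0)\,d^i\cdot\Delta$. Using this to eliminate $d^i$, the second-order term becomes
$$(y^{i*}\cdot\Delta)\,\big((a_id+c_iy^{i*})\cdot\Delta\big)\tag{8}$$
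for some number $c_i$. This quadratic form is the same for all $i$.

By hypothesis, some type $i$ has $a_i>0$ and $y^{i*}$ linearly independent of $d$. Then $y^{i*}$ and $w:=a_id+c_iy^{i*}$ are linearly independent. By unique factorization of (8), every $y^{l*}$ is a nonzero multiple of $y^{i*}$ or of $w$. The trades add up to zero, so $y^{l*}=-sy^{i*}$ for some $l$ and some $s>0$. Comparing (8) for $i$ and $l$ gives $w=-s(a_ld+c_ly^{l*})$. The coefficients of $d$ then yield $a_i=-sa_l\le0$, a contradiction.

(ii) Without income effects, $\psi^i=(F^i)'\,(\nabla v^i(y)-q)$. Where $d\cdot\psi^i=0$, its gradient in $q$ is $-(F^i)'d$, which gives (A2). The matrices $J_i=(\nabla^2v^i)^{-1}$ are negative definite, which gives (A3).

In the Cobb–Douglas case, put $c:=e^i_m-q\cdot y>0$. The gradient of $d\cdot\psi^i$ in $q$ is $-\alpha^i_m\big(cd+(d\cdot q)y\big)/c^2$. If it vanishes, taking the inner product with $q$ gives $e^i_m\,(d\cdot q)=0$, and then $d=0$. This is (A2). Each $J_i$ has nonnegative off-diagonal entries, and $J_iq^*\ll0$ because $e^i_m>0$. Hence $\sum_iJ_i$ has a dominant diagonal, which gives (A3).

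In both families, direct computation gives $\gamma^i(q)=\omega^i(q)\Delta$, where
$$\omega^i(q)=\frac{u^i_m(y^{i*},-q\cdot y^{i*})}{u^i_m(y^{i*},-q^*\cdot y^{i*})},\qquad\nabla\omega^i(q^*)=a_iy^{i*}.$$
If (H) fails, the second-order terms of $d\cdot\gamma^i$ show that $a_iy^{i*}$ is the same vector $b$ for all $i$. If $b\ne0$, then all $a_i>0$ and $\sum_iy^{i*}=b\sum_i1/a_i\ne0$, which is impossible. $\square$

The opposite case is settled by a covariance argument like the one in HM (Theorem 16 and Proposition 18). Compare also Nielsen et al. (1990) and Milgrom and Stokey (1982).

**Proposition 10.** *Assume (A1)–(A3), and let the market-maker's payoff be unbiased. Suppose that every type is quasilinear or has $y^{i*}=0$. Then, for every $r$, the Walrasian equilibrium is the only correlated equilibrium in the region. In particular, $\mathrm{CE}_\infty$ is a proper subset of $\mathrm{SE}_\infty$.*

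**Proof.** In both cases $\psi^i(y^{i*},q)=-\lambda_i\Delta$ for a constant $\lambda_i>0$. By concavity and (A1),
$$U^i(y,q)-U^i(y^{i*},q)\le-\lambda_i\,\Delta\cdot(y-y^{i*}),$$
with strict inequality unless $y=y^{i*}$.

A trader $j$ of type $i$ can always order $y^{i*}$. Hence $\mathbb E[\Delta\cdot(\mathbf y^j-y^{i*})]\le0$, with equality only if $\mathbf y^j=y^{i*}$ almost surely. For the market-maker, unbiasedness and the same inequality give
$$\mathbb E[\Delta\cdot(\mathbf y^0-y^{n*})]=\mathbb E[\Delta\cdot(D(\mathbf q)-y^{n*})]\le0.$$
Equality requires $D(\mathbf q)=y^{n*}$, that is, $\Delta=0$. These expectations add up to zero over all agents, so all of them vanish.

On the other hand, the constant orders $y^{i*}$, together with any compactly supported price lottery on $\Pi$ with mean $q^*$, form a sunspot equilibrium of every replica. $\square$

**Remarks.** *(a)* For Cobb–Douglas economies with an unbiased market-maker, the two propositions cover all cases. If there is no trade at the Walrasian equilibrium, the only correlated equilibrium in the region is Walrasian. If there is trade, $\mathrm{CE}_\infty=\mathcal S$. The same dichotomy holds without income effects when each $F^i$ is linear or has $(F^i)''<0$. There it turns on whether some risk-averse type trades.

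*(b)* Example 7 of HM is a sunspot equilibrium that cannot be obtained from a correlated equilibrium. It lies in the region $\Pi=(0.9,2.1)$, $Y^1=(9.5,11)$, $Y^2=(-11.5,-7.5)$, to which Proposition 9(ii) applies. It is therefore a limit of correlated equilibria of the replicas.

*(c)* HM ask about regret-based dynamics under gross substitutes. Corollary 3 and Proposition 9 show that, in large Cobb–Douglas markets with trade, the absence of conditional regret does not by itself imply Walrasian outcomes. We make no claim about the trajectories of any particular regret-matching procedure.

## 6. Economies with nearly quasilinear utilities

Start from a quasilinear economy $(v^i)_i$ that satisfies (A1) and (A3). Fix numbers $a_i\ge0$ such that $b_i:=a_iy^{i*}$ is nonzero for some $i$. For $\varepsilon>0$, give type $i$ constant absolute risk aversion $\varepsilon a_i$:
$$u^i=-\exp\big(-\varepsilon a_i(v^i(y)+x_m)\big)\ \text{ if } a_i>0,\qquad u^i=v^i(y)+x_m\ \text{ if } a_i=0.$$
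Demands and Walrasian equilibria do not depend on $\varepsilon$.

**Theorem 11.** *(i) For all compact sets $B^0\subset\Pi$ and $B^i\subset Y^i$ there is $c>0$ with the following property. If $r\le c/\varepsilon^2$ and the market-maker's payoff is unbiased, then every correlated equilibrium whose price and traders' orders lie in these sets is Walrasian almost surely.*

*(ii) For every small enough $\rho>0$ there are $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $r\ge C/\varepsilon^2$, then there is a joint equilibrium in which, in every state, $\rho\le|\mathbf q-q^*|\le4\rho$ and every trader's order is within $C\varepsilon$ of his Walrasian order.*

When $a_n=0$ the payoff (1) is unbiased, so both parts apply to the original game of HM.

**Proof.** Up to a positive factor that depends only on $y$, the function $\psi^i$ equals
$$\tilde\psi^i(y,q)=\omega\,(\nabla v^i(y)-q),\qquad\omega:=e^{\varepsilon a_i\Delta\cdot y}.$$
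We may therefore use $\tilde\psi^i$ in (2) and in Lemma 4. In this proof, $G_i:=-\nabla^2v^i(y^{i*})$.

(i) There is $\sigma>0$ such that, on the given compact sets,
$$(\nabla v^i(y)-q^*)\cdot(y-y^{i*})\le-2\sigma|y-y^{i*}|^2,\qquad\Delta\cdot(D(q)-y^{n*})\le-\sigma|\Delta|^2.$$
Near the equilibrium this follows from the definiteness of the $G_i$. Away from it, both left sides are continuous and negative.

There is also a constant $L$ such that $|\omega-1|\le L\varepsilon\le1/2$ for all small $\varepsilon$. Since $r\ge2$, a small $c$ forces $\varepsilon$ to be small.

For a trader $j$ of type $i$, put $\mathbf w:=\mathbf y^j-y^{i*}$. Obedience gives
$$\mathbb E[\omega\,\Delta\cdot\mathbf w]=\mathbb E[\omega\,(\nabla v^i(\mathbf y^j)-q^*)\cdot\mathbf w]\le-\sigma\,\mathbb E|\mathbf w|^2.$$
Hence
$$\mathbb E[\Delta\cdot\mathbf w]\le\mathbb E\big[L\varepsilon|\Delta||\mathbf w|-\sigma|\mathbf w|^2\big]\le\frac{L^2\varepsilon^2}{4\sigma}\,\mathbb E|\Delta|^2.$$
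Unbiasedness gives $\mathbb E[\Delta\cdot(\mathbf y^0-y^{n*})]\le-\sigma\,\mathbb E|\Delta|^2$. Summing over all agents,
$$0\le\Big(\frac{nrL^2\varepsilon^2}{4\sigma}-\sigma\Big)\,\mathbb E|\Delta|^2.$$
For small $c$ this forces $\Delta=0$, and then every order is Walrasian.

(ii) *Step 1: the menus.* Let the closed ball of radius $4\rho$ about $q^*$ lie in $\Pi$. Put
$$\mathcal A:=\{\Delta:2\rho\le|\Delta|\le3\rho\},\qquad\Sigma:=(6\rho^2/k)I.$$
Let $W$ be a symmetric matrix with operator norm $\|W\|\le\rho^2/k$. Then $\Sigma+W$ is positive definite, with trace in $[5\rho^2,7\rho^2]$. By the spectral theorem, it is the second-moment matrix of a mean-zero distribution on $\mathcal A$.

As at the end of the proof of Proposition 9, the $b_i$ are not all equal. Fix types $i_0,l_0$ with $b_{i_0}\ne b_{l_0}$, and choose $h>0$ with
$$h\,\|G_{i_0}+G_{l_0}\|<(\rho^2/k)\,|b_{i_0}-b_{l_0}|.\tag{9}$$
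Since the $G_i$ are positive definite, there are vectors $\xi^i$ and $\theta$ with $G_i\xi^i+\Sigma b_i=\theta$ for all $i$ and $\sum_i\xi^i=0$.

The menu of type $i$ consists of the orders $y^{i*}+\varepsilon(\xi^i+z)$, which we index by $z\in hZ$. Uniformly for $|\Delta|\le4\rho$,
$$\tilde\psi^i=-\Delta-\varepsilon\big[\theta+G_iz+(\Delta\Delta^\top-\Sigma)b_i\big]+o(\varepsilon).\tag{10}$$
Call an $r$-state on this menu *good* if $\rho\le|\Delta|\le4\rho$. There are finitely many good states, since the orders determine $D(q)$, and hence $q=\nabla v^n(D(q))$.

*Step 2: separation.* Suppose that the claim is false. By Lemma 4, there is a sequence with $\varepsilon\to0$ and $r\varepsilon^2\to\infty$ along which no lottery over good states has zero expected residual. Separation gives arrays $\phi\ne0$ such that, in all good states,
$$\sum_{i,z}r_if^i(z)\,\phi^i(z)\cdot\tilde\psi^i\ge0.\tag{11}$$

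Let $\mathcal L$ be the space of arrays of the form $Tz+c^i$, where $T$ is a $k\times k$ matrix and $\sum_ic^i=0$. Write
$$\phi^i(z)=Tz+c^i+\varepsilon\chi^i(z),$$
with the first part in $\mathcal L$ and with $\chi\perp\mathcal L$. Scale $\phi$ so that $(T,c,\chi)$ is a unit vector, and pass to a subsequence along which this vector converges.

In a good state, (4) reads $\varepsilon\sum_{i,z}r_if^i(z)z=y^{n*}+\varepsilon\xi^n-D(q)$. Also $\sum_ir_ic^i=-c^n$. Consequently
$$\frac1{r\varepsilon}\sum_{i,z}r_if^i(z)(Tz+c^i)=O\Big(\frac1{r\varepsilon^2}\Big)\to0.\tag{12}$$

Let $\mathcal F$ be the set of $f$ with $\sum_{i,z}f^i(z)z=0$. Every pair $(\Delta,f)\in\mathcal A\times\mathcal F$ is a limit of good states. To see this, we may assume that $f^1(0)>0$. Round the numbers $r_if^i(z)$, which gives a net order of $-y^{n*}+O(\varepsilon)$. Then move $O(1/\varepsilon)=o(r)$ type-1 traders from $z=0$ to other points of $hZ$, so that the net order comes within $O(\varepsilon)$ of $-D(q^*+\Delta)$. Local inversion of $D$ supplies the price.

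Now substitute (10) into (11), divide by $-r\varepsilon$, and pass to the limit using (12). The term in $\theta$ vanishes on $\mathcal F$. For the limiting $(T,c,\chi)$ and all $(\Delta,f)\in\mathcal A\times\mathcal F$ we obtain
$$\sum_{i,z}f^i(z)\Big[(Tz+c^i)\cdot\big(G_iz+(\Delta\Delta^\top-\Sigma)b_i\big)+\chi^i(z)\cdot\Delta\Big]\le0.\tag{13}$$

*Step 3: the contradiction.* Average (13) over a mean-zero distribution on $\mathcal A$ with second moment $\Sigma+W$. Take the $f$ that puts type $i$ at $z$, another type $l$ at $-z$, and all other types at $0$. This gives
$$Tz\cdot\big[(G_i+G_l)z+W(b_i-b_l)\big]+(G_ic^i-G_lc^l)\cdot z+\sum_sc^s\cdot Wb_s\le0.\tag{14}$$
Adding the same inequality for $(-z,-W)$ yields
$$Tz\cdot\big[(G_i+G_l)z+W(b_i-b_l)\big]\le0.$$

Take $(i,l)=(i_0,l_0)$, and suppose that $Tz\ne0$. Let $W$ be $\rho^2/k$ times a symmetric orthogonal matrix that maps $b_i-b_l$ to a positive multiple of $Tz$. Then the last inequality contradicts (9). Thus $Tz=0$ for all $z\in hZ$, that is, $T=0$.

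Next, (14) with $W=0$ shows that $G_ic^i$ does not depend on $i$. Since $\sum_ic^i=0$ and the $G_i$ are positive definite, $c=0$.

Finally, $\mathcal A$ is symmetric and spans $\mathbb R^k$, so (13) now says that $\sum_{i,z}f^i(z)\chi^i(z)=0$ for all $f\in\mathcal F$. Putting every type at $0$ gives $\sum_i\chi^i(0)=0$. Use also the $f$ above, and the $f$ that splits a single type equally between $z$ and $-z$. They give
$$\chi^i(z)-\chi^i(0)=-\big(\chi^l(-z)-\chi^l(0)\big)\quad\text{for all } i,l,\text{ including } i=l.$$
Hence $\chi^i(z)-\chi^i(0)$ is odd in $z$ and independent of $i$, and so it is the restriction to $hZ$ of a linear map. Therefore $\chi\in\mathcal L$, which implies $\chi=0$. We have shown that $(T,c,\chi)=0$, although it is a unit vector. $\square$
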